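# Compact Heuristics Achieve Bounded Revenue Loss on All Networks with Customer Choice If and Only If PSPACE = EXP

Claude

*Autonomous unpublished manuscript*

We study network revenue management with customer choice when capacities and arrival rates are scaled by $k$. Re-solving the deterministic linear program is known to lose only a bounded amount of revenue, relative to the optimal policy, if that program is nondegenerate. We ask whether any inexpensive policy does so without this assumption. We construct one fixed network, with unit resource consumption and customers who rank at most two products, on which a policy with $(\log k)^{O(1)}$ bits of memory can have loss $O(k^{1/2-\varepsilon})$ for some $\varepsilon>0$ only if PSPACE = EXP. The policy may use unlimited time and unlimited offline preprocessing. Conversely, if PSPACE = EXP, such policies attain bounded loss on every network with rational data. We also bound running time. Under an exponential-time hypothesis for NP, for every $d$ and $\varepsilon>0$ there is a fixed network on which no policy taking $O(k^d)$ steps per decision has loss $O(k^{1/2-\varepsilon})$ uniformly over capacities within $\sqrt k$ of their nominal values.

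*Key words:* revenue management; customer choice; degeneracy; reoptimization; computational complexity

*MSC subject classification:* Primary: 90C40, 68Q17; secondary: 90B50, 60G42

## 1. Introduction

A seller holds fixed stocks of several resources and shows each arriving customer a set of products, from which she buys at most one. Fares are given, and a product may use several resources, as a connecting itinerary uses several flights. This is network revenue management (RM) with customer choice. Dynamic programming (DP) solves it, but with $m$ resources and capacities of order $k$ the DP has about $k^m$ states. The field therefore seeks heuristics whose cost does not grow in this way. It judges them by their revenue loss against the optimal policy as $k$ grows on a fixed network.

Solving the deterministic linear program (DLP) once gives loss $O(\sqrt k)$ (Cooper [7], Liu and van Ryzin [13]). Without customer choice, one well-timed re-solve gives $o(\sqrt k)$ (Reiman and Wang [18]). Jasin and Kumar [11] proved that repeated re-solving gives loss $O(1)$ for a general choice model, provided the DLP is nondegenerate and has a unique solution. They left the removal of nondegeneracy open.

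The assumption has since been removed in several models. Arlotto and Gurvich [3], Bumpensanti and Wang [6], and Vera and Banerjee [20] removed it for independent demand. Vera et al. [21] treated pricing and assortments, although, as reported in [12], the revised form of their assortment bound requires offers to be ordered by their resource consumption. The closest work is that of Li et al. [12]. They show that two offers that tie in the DLP can differ in revenue by order $\sqrt k$ because their variances differ. For multinomial logit choice they find a tie-breaking rule that restores bounded loss on every network. One might now expect that some inexpensive heuristic has bounded loss for every choice model.

Our main result is that this expectation fails for heuristics with small memory unless PSPACE = EXP. Call a policy *compact* if it runs with $(\log k)^{O(1)}$ bits of memory, counting anything computed for it offline. We construct a single network $\mathcal N^*$ such that, if PSPACE $\ne$ EXP, every compact policy $\pi$ satisfies

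$$\limsup_{k\to\infty}\ \frac{V^k_{\rm opt}-\mathbf E[R^k_\pi]}{k^{1/2-\varepsilon}}=\infty\qquad\text{for every }\varepsilon>0 .$$

Here $V^k_{\rm opt}$ is the optimal expected revenue, $R^k_\pi$ is the revenue of $\pi$, and the scaling is exactly that of [11]. The benchmark is the optimal policy itself, so the loss cannot be blamed on a loose upper bound. On this network, and under this assumption, no compact scheme of re-solving, tie-breaking or value function approximation improves the exponent obtained by solving the DLP once. The assumption is also necessary: if PSPACE = EXP, compact policies attain bounded loss on every network with rational data.

A second result allows large memory and limits time. Under an exponential-time hypothesis stated in §2.4, no exponent $d$ lets policies with running time $O(k^d)$ attain loss $O(k^{1/2-\varepsilon})$ on all networks, uniformly over capacities near the nominal ones. A stronger hypothesis gives the same conclusion at exactly the nominal capacities. This covers, for example, methods that solve one DP per resource.

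Earlier hardness results for assortment optimization (Aouad et al. [2], Feldman et al. [8]), queueing networks (Papadimitriou and Tsitsiklis [17]) and succinct policies (Allender et al. [1]) let the instance grow. Our network is fixed, so enumerating all offers takes constant time, and every constant in a guarantee may depend on the network arbitrarily. On the other hand, our networks are large and are built to have exact ties. We make no claim about typical networks, and we do not exclude a loss such as $\sqrt k/\log k$.

The proof has three ideas. First, tied offers let the seller choose the direction in which inventory fluctuates, so RM contains a problem of steering a fair random walk against a convex terminal cost. Second, it is cheapest to concentrate unavoidable noise in one coordinate. The choice of that coordinate turns the convex cost into a nonconvex one. Third, against a suitable nonconvex cost, the only good way to steer the walk is to execute a computer program. To rule out other ways, we construct a function that is convex along every permitted direction. Such functions, as certificates for martingales, go back to Aumann and Hart [4] (see also Matoušek and Plecháč [14]), and the motion we use resembles Tartar's four-point configuration [19]. We also use the interactive proofs of Goldwasser et al. [9].

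Section 2 gives the model, and §3 illustrates the last two ideas. Section 4 states the results and outlines the argument. Section 5 lists open questions. Complete proofs are in the appendices.

## 2. The model and the classes of policies

**2.1. The setting.** Customers arrive on $[0,1]$ as a Poisson process of rate $\lambda$. The resources have integer capacities $C$. Each of finitely many products has a nonnegative fare and a nonzero consumption vector of nonnegative integers. At each arrival the seller shows an *offer*, which is any set $S$ of products for which capacity remains. The customer buys at most one product, with probabilities that depend only on $S$. An *admissible* policy chooses offers from the observed past and may randomize.

A *network* consists of all these data, which we take to be rational. This is the model of [11] with one customer type. A network is *simple* if it also has the following two properties.

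- Each product uses at most one unit of each resource.
- Each customer draws a list of one or two products uniformly from a fixed collection, unseen by the seller. She buys the first product on her list that belongs to $S$, if there is one.

Choice in a simple network thus follows a random utility model.

**2.2. The DLP and the asymptotic setting.** Let $\bar r(S)$ and $\bar A(S)$ be the expected revenue and consumption of offer $S$. The DLP is

$$\max\Big\{\sum_S\bar r(S)x_S:\ \sum_S\bar A(S)x_S\le C,\ \ \sum_Sx_S\le\lambda,\ \ x\ge0\Big\}.$$

We assume nothing about its solutions. In the $k$th problem the arrival rate is $k\lambda$, the capacity is $kC$, and all other data are unchanged. The *loss* of $\pi$ is

$$\Delta^k_\pi=V^k_{\rm opt}-\mathbf E[R^k_\pi].$$

We write $\Delta^k_\pi(C')$ when the initial capacity is $C'$ instead of $kC$.

**2.3. Compact policies and policies of degree $d$.** A policy is run by a probabilistic Turing machine, which may depend on the network but not on $k$. At time 0 the machine receives $k$ and the capacities in binary, and it states in unary how many binary digits of each arrival time it will read. At each arrival it receives those digits and the outcome of the previous offer, and it returns an offer. It keeps its memory between calls and halts on every call.

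- The policy has *memory $M(k)$* if it never stores more than $M(k)$ bits. At time 0 this memory may be loaded with a *table* that depends on $k$ in an arbitrary way. The policy is *compact* if $M(k)=(\log k)^{O(1)}$.
- The policy has *degree $d$* if it receives no table and takes $O(k^d)$ steps at time 0 and at each arrival.

Periodic and mid-point re-solving [11] and the tie-breaking policy of [12] are compact when times and probabilities are kept to $O(\log k)$ digits. So is any rule that can be evaluated in polynomial space from $(\log k)^{O(1)}$ bits of parameters, however those parameters were trained.

**2.4. Complexity assumptions.** PSPACE and EXP are the classes of languages decidable in space $n^{O(1)}$ and in time $2^{n^{O(1)}}$, respectively, where $n$ is the input length in bits. The first is contained in the second, and they are widely believed to differ. For running time we use the following statement, with $\alpha>0$.

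**Hypothesis H($\alpha$).** *Some language in NP with witnesses of $O(n)$ bits has no bounded-error randomized algorithm with running time $O(2^{\alpha n})$.*

This resembles the exponential time hypothesis of Impagliazzo and Paturi [10]. It measures inputs in bits rather than in variables, and we do not claim that it follows from theirs.

## 3. Two examples

Both examples concern a walk in which a controller picks a direction and a fair coin picks the sign. Step 1 of §4.3 translates such walks into RM.

**3.1. Example 1: noise forces a commitment.** The controller must take $k$ unit steps in the plane, each along an axis of its choice. It pays $|W_1|+|W_2|$ at the endpoint $W$. Under every strategy $W_1+W_2$ is a simple random walk. Using one axis throughout is therefore optimal, at a cost of about $\sqrt{2k/\pi}$. Splitting the steps evenly costs about $\sqrt2$ times as much.

Now add other coordinates $x$ and convex functions $f_1,f_2\ge0$, and let the cost be

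$$\max\{|W_1|+|W_2|,\ |W_1|+f_1(x),\ |W_2|+f_2(x)\}.$$

If both $f_a(x)$ are much smaller than $\sqrt k$, using axis $a$ adds about $f_a(x)$ to the cost. The controller thus faces the nonconvex function $\min\{f_1,f_2\}$.

**3.2. Example 2: a fair walk executes an instruction.** Represent the states of a program by unit vectors. To pass from state $s$ to state $s'$, walk along the line $e_s+t(e_{s'}-e_s)$ until $t=1$ or $t=-Q$. For large $Q$ the walk almost always reaches $e_{s'}$. With probability $1/(Q+1)$ it stops at a distant point that identifies the instruction being attempted. We make that point free of cost exactly when the instruction was legal. Each instruction is then checked at random, although cost is charged only at the end.

The difficulty is that the controller may abandon an instruction halfway, run it backward, or interleave many instructions. Lemma B.3 deals with all such strategies at once.

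## 4. General results

### 4.1. Limits on memory and on time

**Theorem 4.1.** *There is a simple network $\mathcal N^*$ for which the following statements are equivalent.*

*(i) PSPACE = EXP.*

*(ii) Every network has a compact policy with $\Delta^k_\pi=O(1)$.*

*(iii) For some $\varepsilon>0$, the network $\mathcal N^*$ has a compact policy with $\Delta^k_\pi=O(k^{1/2-\varepsilon})$.*

*Unconditionally, $\mathcal N^*$ has a policy with memory $O(\log k)$ and loss $O(\sqrt k)$.*

Thus any improvement of the exponent $1/2$ by a compact policy on this one network would give bounded loss on all networks. A quantitative assumption gives a polynomial lower bound on memory.

**Corollary 4.1.** *Suppose that, for some $\alpha>0$, some language decidable in time $2^{O(n)}$ is not decidable in space $O(2^{\alpha n})$. Then there is a simple network with the following property. For each $\varepsilon>0$ there is $\zeta>0$ such that no policy with memory $O(k^\zeta)$ has loss $O(k^{1/2-\varepsilon})$.*

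**Theorem 4.2.** *Fix $d\ge1$ and $\varepsilon>0$.*

*(a) If H($\alpha$) holds for some $\alpha>0$, there is a simple network on which no policy of degree $d$ satisfies*

$$\max_{\|C'-kC\|_\infty\le\sqrt k}\Delta^k_\pi(C')=O(k^{1/2-\varepsilon}).$$

*(b) If H($\alpha$) holds for every $\alpha>0$, there is a simple network on which no policy of degree $d$ satisfies $\Delta^k_\pi=O(k^{1/2-\varepsilon})$.*

On each network, a discretized DP has bounded loss and some finite degree. Under these hypotheses, growth of the degree with the network is unavoidable. Some unproved assumption is needed here too, since EXP = BPP would give bounded loss with degree 1 (Appendix C.3).

### 4.2. A general reduction

These results follow from the fact that a good policy can be used to evaluate games.

A *counter game* has a finite state set $\mathcal V$, a start state $s_0$, an accepting state $s_{\rm acc}$, $\kappa$ integer counters, and a finite nonempty set of rules. Rule $j$ has:

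- a source $s_j\ne s_{\rm acc}$;
- a set $T_j$ of one or two target states other than $s_j$;
- an increment $\delta_j\in\{-1,0,1\}^\kappa$;
- a guard, which is "true", "$z_i=0$" or "$z_i\ge1$" for some counter $i$.

In configuration $(s,z)$ a player picks a rule with source $s$ whose guard holds at $z$. The counters become $z+\delta_j$, and the new state is uniform on $T_j$. Play ends when no rule applies.

An *instance* is a pair $(z^0,Q)$, with $Q$ a positive even integer and $z^0\in\{0,\dots,Q\}^\kappa$, such that every play from $(s_0,z^0)$ has at most $Q/4$ moves. Its *value* is the largest probability of ending in $s_{\rm acc}$.

**Theorem 4.3.** *For every counter game there are simple networks $\mathcal N$ and $\mathcal N'$ with the following property. Fix $\varepsilon\in(0,1/2]$ and $B>0$, and let $D=\lceil20/\varepsilon\rceil$. Let $(z^0,Q)$ be an instance with $Q$ sufficiently large in terms of the game, $\varepsilon$ and $B$, and put $k=Q^{2D}$. Run any admissible policy in one of two settings:*

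*(a) on $\mathcal N$, with a capacity $C'$ that is computable from $(z^0,Q)$ in polynomial time and satisfies $\|C'-kC\|_\infty\le\sqrt k$;*

*(b) on $\mathcal N'$, with capacity exactly $kC$, provided that $z^0_i=0$ for all $i>1$.*

*Then an observer of the offers and sales can compute an integer $Y$, with $|Y|=O(k)$, such that*

$$\begin{aligned}\mathbf E[Y]&\ge2&&\text{if the value is at most }1/2,\\ \mathbf E[Y]&\le-2&&\text{if the value is 1 and the loss is at most }Bk^{1/2-\varepsilon}.\end{aligned}$$

*The observer uses fair coins, $O(\log k)$ memory, and $O(k^2)$ steps at each arrival and at the end.*

### 4.3. Outline of proof of Theorem 4.3

There are five steps. Each lemma is numbered by the appendix that proves it. The letter $\rho$ denotes a positive constant that may change from line to line. It depends only on the walk problem or counter game at hand.

*Step 1. From walks to networks.* A *walk problem* has $P$ classes, each a finite nonempty set of integer vectors called directions. It also has a cost $g=\max_l\phi_l\ge0$, where the $\phi_l$ are finitely many linear forms with integer coefficients. At size $k$, each class has its own hidden sequence of $k$ independent fair signs.

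Starting from an integer point $Z_0$, a strategy takes exactly $k$ steps in each class, in an order that it chooses adaptively. In a step it picks a direction $v$ of the class, sees the next sign $\xi$ of that class, and moves by $\xi v$. Strategies may randomize. Let $U^k(Z_0)$ be the least possible value of $\mathbf E[g(Z_{\rm end})]$.

**Lemma A.1.** *For every walk problem there are a simple network with integer $\lambda$ and an integer matrix $G$ such that the following holds for all large $k$ and all $\|Z_0\|_\infty\le k$. At capacity $C'=kC+GZ_0$, every admissible policy $\pi$ induces a strategy from $Z_0$ with*

$$\mathbf E[g(Z_{\rm end})]\le U^k(Z_0)+\Delta^k_\pi(C')+1 .$$

*An observer as in Theorem 4.3 can compute the steps of this strategy. Moreover, some policy with memory $O(\log k)$ has loss $O(\sqrt k)$.*

*Step 2. The walk of a counter game.* The coordinates are $Z=(x,c,\ell,r,W)$. The vector $x$ has one entry per state, and $c$ has one entry per counter. The scalars $\ell$ and $r$ set two length scales. The vector $W$ is indexed by the set $\mathcal A$ consisting of the rules and one more symbol, acc. Put

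$$\eta_j=\frac1{|T_j|}\sum_{u\in T_j}e_u-e_{s_j}.$$

There are two classes.

- Class 1 moves only $(x,c)$. It contains the zero vector, the vector $2(\eta_j,\delta_j)$ for each rule, and the vector $(e_u-e_{u'},0)$ for each rule with two targets $u,u'$.
- Class 2 contains the unit vectors of $W$.

Define the convex functions

$$f_{\rm acc}=\|x-\ell e_{s_{\rm acc}}\|_\infty,\qquad f_j=\max\{2\|x-\ell e_{s_j}+r\eta_j\|_\infty,\ \psi_j\}.$$

Here $\psi_j$ is $0$, $|c_i+r\delta_{j,i}|$ or $(\ell-c_i-r\delta_{j,i})^+$ for the three kinds of guard, respectively. Let $f=\min_{a\in\mathcal A}f_a$, and take the cost

$$g=\max\Big\{\|W\|_1,\ \max_{a\in\mathcal A}\big(|W_a|+f_a\big)\Big\}.\tag{1}$$

This is a maximum of finitely many integer linear forms. The instance enters only through the starting point

$$Z_0=L\,(e_{s_0},z^0,1,Q,0),\tag{2}$$

where $L$ is a positive even integer. Let $\mu_k$ be the expected absolute value of a sum of $k$ fair signs. The next lemma makes Example 1 precise.

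**Lemma B.1.** *Every strategy from (2) satisfies $\mathbf E[g(Z_{\rm end})]\ge\mu_k+\mathbf E[f(Z_{\rm end})]/|\mathcal A|$.*

*Step 3. Winning instances are cheap.* The controller plays the game as in Example 2 and then commits to one coordinate of $W$.

**Lemma B.2.** *If the value is 1, then $U^k(Z_0)\le\mu_k+\rho\,(Q^2L^2/\sqrt k+Q^3L^3/k)$.*

*Step 4. Losing instances are expensive.* This is the central estimate. It matters that the bound deteriorates only polynomially in $Q$, with an exponent that does not depend on the game.

**Lemma B.3.** *If the value is at most $1/2$, every strategy from (2) satisfies $\mathbf E[f(Z_{\rm end})]\ge L/(\rho Q^2)$.*

*Step 5. Supplying the instance.* With $L=\sqrt k/Q^6$, the three lemmas separate the two kinds of instances, which gives (a). For (b) the walk must start at 0. We add three classes whose noise creates a random starting point. That point is close to (2) with probability at least of order $Q^{-30}$, so a policy with small loss must do well when this happens. Appendix C.1 gives the details.

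## 5. Future research

Three questions remain.

(i) *Choice models.* Multinomial logit choice admits compact policies with bounded loss [12]. Lists of length two do not, unless PSPACE = EXP. It would be useful to know where nested logit and Markov chain choice fall.

(ii) *Small networks.* We have not tried to make $\mathcal N^*$ small. The least number of resources for which Theorem 4.1 holds is open.

(iii) *Running time.* Theorem 4.1 identifies the exact assumption needed for memory. We have no such equivalence for time, and we do not know whether Theorem 4.2(b) follows from the weaker hypothesis of part (a).

## Appendix A. Proof of Lemma A.1

*Step 1. Resources.* List the directions of all classes as $v_1,\dots,v_{J-1}$. Introduce nonnegative variables $y_{j+},y_{j-}$ for $j<J$, a variable $\theta$, and one variable $w_l$ for each form. Put $Z(y)=Z_0+\sum_{j<J}(y_{j+}-y_{j-})v_j$, and consider the equations

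$$\sum_{j\text{ in class }p}(y_{j+}+y_{j-})=k\quad\text{for each }p,\qquad\phi_l(Z(y))+w_l-\theta=0\quad\text{for each }l.\tag{A1}$$

Any nonnegative integer solution of the first family extends to one of (A1) with $\theta=g(Z(y))$. Fix an integer $K\ge1$, independent of $k$ and $Z_0$, such that all variables in these solutions and all $|\phi_l(Z_0)|$ are at most $Kk$.

We now make all coefficients 0 or 1. Let $a_{\max}$ be the largest absolute coefficient of a variable in the second family. For each variable $\omega$ of (A1) and each $t=1,\dots,a_{\max}$, add variables $\bar\omega^t,\omega^t$ and equations

$$\omega+\bar\omega^t=Kk,\qquad\bar\omega^t+\omega^t=Kk.\tag{A2}$$

In the second family of (A1), replace a term $a\omega$ by $\omega^1+\dots+\omega^a$ if $a>0$, and by $\bar\omega^1+\dots+\bar\omega^{|a|}-|a|Kk$ if $a<0$. Move the constants to the right. The right-hand sides are integer linear functions of $(k,Z_0)$. They are nonnegative because $\theta$ has coefficient $-1$ and $|\phi_l(Z_0)|\le Kk$.

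Make each variable a product. Make each equation a *main resource*, with its right-hand side as capacity. A product uses one unit of each main resource in whose equation it appears.

Suppose a feasible sales vector leaves $u$ units of main capacity unsold in total. By (A2), $\omega^t$ is within $u$ of $\omega$, and $\bar\omega^t$ is within $u$ of $Kk-\omega$. Each equation in the second family of (A1) therefore holds up to $\rho_1u$, for a constant $\rho_1$. Since $w_l\ge0$,

$$\theta\ge g(Z(y))-\rho_1u.\tag{A3}$$

*Step 2. Choice.* Write $j\pm$ for the product of the variable $y_{j\pm}$. Add three products $J+$, $J-$ and $\star$ that use no main resource. The $2J$ products $j\pm$ are *paired*. All other products except $\star$ are *fillers*. The customer lists are:

- $(i,i')$ for every ordered pair of paired products from different pairs;
- $(i,\star)$ for every paired product $i$;
- $(i)$ for every filler $i$.

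Using short lists to encode conflicts is familiar from static assortment problems [2, 8]. Let $n_0$ be the number of lists. Put $\lambda_0=4\max\{P,K\}$ and $\lambda=n_0\lambda_0$, so that each list arrives at rate $k\lambda_0$. Let each product also use one unit of a private resource of capacity $2\lambda k$. The capacity vector now has the form $kC+GZ_0$.

Let $\beta=4J-4$. Give a *bonus* of 1 to each paired product, $\beta$ to $\star$, and 0 to each filler. Suppose an offer contains $s$ paired products, which form $e$ ordered pairs of the first kind above. Each paired product lies on $\beta$ lists of the first kind, so $\beta s-e$ of those lists lead to a sale. The bonus, summed over all lists, is therefore

$$\beta s-e+s+\beta(2J-s)\mathbf 1\{\star\text{ is offered}\}.$$

If $\star$ is offered, this equals $2J\beta+s-e$. For $s\ge3$ we have $e\ge s(s-2)\ge s$. For $s\le2$ we have $s-e\le2$, with equality only for a pair $\{j+,j-\}$. Withdrawing $\star$ never increases the sum, and it decreases the sum when $s=2$.

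Call an offer *regular* if, apart from fillers, it equals $\{j+,j-,\star\}$ for some $j$. We have shown that regular offers have summed bonus $b^*=2J\beta+2$, and all others have at most $b^*-1$. Under a regular offer, $j+$ and $j-$ are equally likely to sell.

For large integers $M_1,M_2$, set the fare of each product to

$$M_1\cdot(\text{number of main resources used})+M_2\cdot(\text{bonus})-\mathbf 1\{\text{the product is }\theta\}.$$

All fares are positive. Let $C_{\rm tot}$ be the total main capacity, and put $\bar V=M_1C_{\rm tot}+M_2b^*\lambda_0k$.

*Step 3. A policy induces a strategy.* Count a sale of $j\pm$, with $j<J$, as a step $\pm v_j$ whenever it occurs under a regular offer. The first family of (A1) allows at most $k$ steps in each class. After time 1, complete each class using its first direction and fresh fair signs.

Under a regular offer we may generate the customer's choice in two stages. First decide whether she buys from the pair, and if she does not, what she does instead. If she buys from the pair and $j<J$, use the next sign of the class. The steps therefore form a randomized strategy. The observer needs only the position and the step counts.

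Let $I$ be the number of arrivals who see an offer that is not regular. At most $I$ sales of products $j\pm$ with $j<J$ are not steps, and at most $u+I$ steps are added at the end. Since $g$ is Lipschitz, $g(Z(y))\ge g(Z_{\rm end})-\rho_2(u+I)$ for a constant $\rho_2$. By (A3),

$$R_\pi\le M_1C_{\rm tot}-g(Z_{\rm end})+(\rho_1+\rho_2-M_1)u+\rho_2I+M_2\cdot(\text{total bonus}).$$

The expected total bonus is at most $b^*\lambda_0k-\mathbf E[I]/n_0$. The constants $\rho_1,\rho_2$ do not depend on the fares, so we may take $M_1\ge\rho_1+\rho_2+2$ and $M_2\ge n_0\rho_2+1$. Then

$$\mathbf E[R_\pi]\le\bar V-\mathbf E[g(Z_{\rm end})].\tag{A4}$$

*Step 4. A strategy induces a policy.* To take a step in direction $v_j$, offer $\{j+,j-,\star\}$ until one of $j\pm$ sells. When the walk is complete, switch to $\{J+,J-,\star\}$. If the walk is complete by time $1/2$, also offer the fillers from that time on. Withdraw each filler when its sales reach its value in the solution of (A1)–(A2) with $\theta=g(Z_{\rm end})$. This respects the main capacities.

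Ignore the private resources for the moment. Every offer is regular, so the expected bonus is $b^*\lambda_0k$. Steps occur at rate at least $4Pk$, and each filler is demanded at rate at least $4Kk$. Outside an event of exponentially small probability, the walk therefore ends by time $1/2$ and every filler reaches its target. Revenue other than bonuses is then $M_1C_{\rm tot}-g(Z_{\rm end})$, and both quantities are always $O(k)$.

The private resources matter only if more than $2\lambda k$ customers arrive, which changes expected revenue by $o(1)$. The policy thus earns $\bar V-\mathbf E[g(Z_{\rm end})]-o(1)$. An optimal strategy gives $V_{\rm opt}\ge\bar V-U^k(Z_0)-1$ for large $k$. Together with (A4), this proves the inequality in the lemma.

Finally, (A4) and Jensen's inequality give $V_{\rm opt}\le\bar V-g(Z_0)$. Using the classes in order, with one direction each, gives $\mathbf E[g(Z_{\rm end})]\le g(Z_0)+O(\sqrt k)$. The corresponding policy needs $O(\log k)$ memory. ∎

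*Remark.* In [11] the seller may also show an unavailable product and lose the customers who pick it. The lemma still holds if a regular offer is required to have its three nonfiller products available. Indeed, showing unavailable products never raises the bonus. Adding an unavailable paired product $i$ to a regular offer forfeits the bonus of the list $(i,\star)$.

## Appendix B. The walk of a counter game

**B.1. Preliminaries.** Write $\mathcal V_j=\{s_j\}\cup T_j$. Two distinct states are *adjacent* if some $\mathcal V_j$ contains both, and *distant* otherwise. We assume:

**(N)** Distinct rules share at most one state, and a state outside $\mathcal V_j$ is adjacent to at most one state of $\mathcal V_j$.

To arrange this, replace each rule by a chain through new states,

$$s_j\to p\to p'\to\{q_u:u\in T_j\},\qquad q_u\to q'_u\to u,$$

whose first link carries the guard and the increment. Every cycle now uses at least five rules, which gives (N). Values are unchanged, and plays become five times longer. The walk in §4.3 is understood to be that of the subdivided game. Its plays have at most $5Q/4$ moves, of which at most $Q/4$ change the counters.

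To accommodate the longer plays, we use the weight

$$h(s,z)=\Big(\frac Q{Q+1}\Big)^{t(s,z)}q(s,z)$$

on configurations reachable from $(s_0,z^0)$, and $h=0$ elsewhere. Here $q(s,z)$ is one minus the value from $(s,z)$, and $t(s,z)$ is the largest number of moves that can remain. Thus $0\le h\le1$ and $h(s_{\rm acc},\cdot)=0$. Whenever $z$ satisfies the guard of rule $j$,

$$(Q+1)\,h(s_j,z)\le\frac Q{|T_j|}\sum_{u\in T_j}h(u,z+\delta_j).\tag{B1}$$

This is trivial if $(s_j,z)$ is not reachable. Otherwise $q(s_j,z)$ is at most the average of $q$ over the successors, and $t$ falls by at least one. If the value of the instance is at most $1/2$, then

$$h(s_0,z^0)\ge\tfrac12(1+1/Q)^{-5Q/4}\ge\tfrac12e^{-5/4}>\tfrac18 .\tag{B2}$$

**B.2. Proof of Lemma B.1.** Let $N(W)$ be the average of $|\sum_a\sigma_aW_a|$ over all $\sigma\in\{-1,1\}^{\mathcal A}$. For fixed $\sigma$, each class 2 step changes $\sum_a\sigma_aW_a$ by a sign that is fair given the past. There are exactly $k$ such steps, so $\mathbf E[N(W_{\rm end})]=\mu_k$ under every strategy.

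Put $y=\|W\|_1-\|W\|_\infty$. Let $w_1\ge w_2$ be the two largest values of $|W_a|$, so that $w_2\ge y/|\mathcal A|$. The average of $|{\pm w_1}\pm w_2|$ is $w_1$, and hence $N(W)\le\|W\|_1-w_2$.

Taking in (1) an index $a$ with $|W_a|=w_1$ gives $g\ge\|W\|_1+(f-y)^+$. Therefore

$$g-N(W)\ge\frac y{|\mathcal A|}+(f-y)^+\ge\frac f{|\mathcal A|}.$$

Take expectations at the endpoint. ∎

**B.3. Proof of Lemma B.2.** Use class 1 first. Suppose that $(x,c)=L(e_s,z)$, where $(s,z)$ is reachable and has value 1. If $s=s_{\rm acc}$, then $f_{\rm acc}=0$ and we stop. Otherwise pick a rule $j$ that attains value 1. Walk along $2(\eta_j,\delta_j)$ until the net number of steps is $L/2$ or $-QL/2$.

In the second case $(x,c)=L(e_s-Q\eta_j,z-Q\delta_j)$. Since $z$ satisfies the guard, $f_j=0$, and we stop.

In the first case $c=L(z+\delta_j)$, and $x$ is $L$ times the average of $e_u$ over $T_j$. If there are two targets, walk along $(e_u-e_{u'},0)$ until the net number of steps is $\pm L/2$. We are now at $L$ times a successor configuration. It has value 1, and we repeat.

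Each move takes at most $QL^2/4+L^2/4$ steps in expectation, so the whole procedure takes at most $\rho Q^2L^2$. By Markov's inequality it fails to stop within $k$ steps with probability at most $\rho Q^2L^2/k$. If it stops earlier, spend the remaining class 1 steps on the zero vector. Throughout, $x$, $c$, $\ell$ and $r$ are $O(QL)$, so every $f_a$ is at most $F=\rho QL$.

If the procedure stopped, put all class 2 steps on an index $a$ with $f_a=0$. Then $g\le|W_a|+F\,\mathbf 1\{|W_a|\le F\}$. If it did not stop, use any one index $a$, for which $g\le|W_a|+F$. In both cases $W_a$ is a sum of $k$ fresh fair signs, and $\mathbf P(|W_a|\le F)\le\rho F/\sqrt k$. The bound follows. ∎

**B.4. Proof of Lemma B.3.** Divide all coordinates by $L$, so that $\ell=1$ and $r=Q$. Since $f$ is positively homogeneous, it suffices to prove $\mathbf E[f]\ge1/(\rho Q^2)$ in these units.

Let $\mathcal F$ be the zero set of $f$ in the $(x,c)$ space. It consists of the points with $x=e_{s_{\rm acc}}$ and the points

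$$(e_{s_j},c)-Q(\eta_j,\delta_j),\qquad c\in\mathbb R^\kappa\text{ satisfying the guard of rule }j.\tag{B3}$$

The function $f$ is at least the sup-norm distance to $\mathcal F$, and $\|x\|_\infty\le Q+1$ on $\mathcal F$. We construct a function $\Psi$ that is convex along every class 1 direction, nonpositive on $\mathcal F$, and larger than $1/8$ at the start.

*Step 1. Definition of $\Psi$.* Fix a smooth function $\chi:\mathbb R^\kappa\to[0,1]$ with $\chi(0)=1$ and support inside $(-1/2,1/2)^\kappa$. Put

$$H_u(c)=\sum_{z\in\mathbb Z^\kappa}h(u,z)\chi(c-z).$$

The terms have disjoint supports. Hence $H_u$ and its first two derivatives are bounded independently of the instance.

For each rule put $o_j(s_j)=0$, and $o_j(u)=\delta_j$ for $u\in T_j$. Both kinds of direction belonging to rule $j$ have the form

$$\Big(a,\ \sum_{w\in\mathcal V_j}a_wo_j(w)\Big),\tag{B4}$$

where $a$ is a nonzero integer vector supported on $\mathcal V_j$ whose entries sum to zero. For each state $u$ define the linear map

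$$c^{(u)}=c-\sum_{j:\,u\in\mathcal V_j}\ \sum_{w\in\mathcal V_j}\big(o_j(w)-o_j(u)\big)x_w .$$

If $u\in\mathcal V_j$, then $c^{(u)}$ is constant along (B4). Indeed, the term of rule $j$ cancels the change in $c$, because the entries of $a$ sum to zero. By (N), any other rule containing $u$ meets $\mathcal V_j$ only in $u$, and $x_u$ has coefficient zero.

For a constant $\Lambda$ to be chosen, define

$$\Psi(x,c)=\sum_ux_uH_u(c^{(u)})+\Lambda\sum_{(u,w)\text{ distant}}|x_u|\,x_w^2 ,\tag{B5}$$

where the second sum runs over ordered pairs.

*Step 2. Convexity.* Restrict $\Psi$ to any line with direction (B4). In the first sum, the terms with $u\in\mathcal V_j$ are affine. For $u\notin\mathcal V_j$, the factor $x_u$ is constant, so the term has second derivative at least $-\rho_0|x_u|$. The constant $\rho_0$ depends only on the game.

Two distant states cannot both lie in $\mathcal V_j$. In each term of the second sum, at most one factor therefore varies, and the term is convex.

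Now fix $u\notin\mathcal V_j$. The vector $a$ has at least two nonzero entries, so by (N) there is a state $w$ distant from $u$ with $|a_w|\ge1$. The term $|x_u|x_w^2$ has second derivative at least $2|x_u|$. Different states $u$ use different terms. With $\Lambda=\rho_0$, the function $\Psi$ is thus convex on the line.

*Step 3. Values at the start and on $\mathcal F$.* At all these points the support of $x$ contains no distant pair, so the second sum in (B5) vanishes. At the start, $\Psi=h(s_0,z^0)>1/8$ by (B2). If $x=e_{s_{\rm acc}}$, then $\Psi=0$.

Consider a point (B3). For $u\in\mathcal V_j$, the map $c^{(u)}$ takes the same value there as at $(e_{s_j},c)$, namely $c+o_j(u)$. Hence

$$\Psi=\sum_z\chi(c-z)\Big[(Q+1)h(s_j,z)-\frac Q{|T_j|}\sum_{u\in T_j}h(u,z+\delta_j)\Big].$$

If $c$ satisfies the guard and $\chi(c-z)\ne0$, then the integer vector $z$ satisfies it too. By (B1), $\Psi\le0$.

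*Step 4. Optional stopping.* Under any strategy, $(x,c)$ is a martingale with finitely many steps, and $\Psi(x,c)$ is a submartingale by Step 2. Let $\tau$ be the first step at which $\|x\|_\infty\ge2Q+1$, or the last step if there is none. A step changes $x$ by at most $2/L\le1$, so $\|x_\tau\|_\infty\le2Q+2$.

The convex region $\|x\|_\infty\le2Q+2$ contains $\mathcal F$. On this region $|\Psi|\le\rho Q^3$, and $\Psi$ is Lipschitz with constant $\rho Q^2$. By Step 3, $\Psi\le\rho Q^2f$ there.

If $\|x_\tau\|_\infty<2Q+1$, then $\tau$ is the last step and $\Psi_\tau\le\rho Q^2f_{\rm end}$. Otherwise use $f\ge\|x\|_\infty-(Q+1)$ and Jensen's inequality. They show that the conditional expectation of $f_{\rm end}$ at time $\tau$ is at least $Q$, while $\Psi_\tau\le\rho Q^3$. Combining the two cases,

$$\tfrac18\le\mathbf E[\Psi_\tau]\le\rho Q^2\,\mathbf E[f_{\rm end}].\qquad∎$$

## Appendix C. Completing the proofs of the results in §4

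**C.1. Proof of Theorem 4.3.** We have $D\ge40$ and $\sqrt k=Q^D$. Put $L=Q^{D-6}$ and $\gamma=Q^{D-9}$.

If the value is 1, Lemma B.2 gives $U^k(Z_0)-\mu_k\le\rho Q^{D-10}$. If it is at most $1/2$, Lemmas B.1 and B.3 give $U^k(Z_0)-\mu_k\ge Q^{D-8}/\rho$. For large $Q$, the two cases therefore satisfy

$$U^k(Z_0)\le\mu_k+\gamma\qquad\text{and}\qquad U^k(Z_0)\ge\mu_k+10\gamma,\tag{C1}$$

respectively. The assumed bound on the loss $\Delta$ gives

$$\Delta+1\le(B+1)Q^{D-40}.\tag{C2}$$

At the endpoint, $\sum_aW_a$ is the sum of the class 2 signs, so its absolute value has mean $\mu_k$.

*Setting (a).* Let $\mathcal N$ be the network that Lemma A.1 assigns to the walk, and let $C'=kC+GZ_0$. Since $\|Z_0\|_\infty\le Q^{D-5}$, we have $\|C'-kC\|_\infty\le\sqrt k$ for large $Q$. At the endpoint of the induced strategy put

$$Y=g-\Big|\sum_aW_a\Big|-5\gamma .$$

If the value is at most $1/2$, then $\mathbf E[Y]\ge5\gamma\ge2$. If it is 1 and (C2) holds, then $\mathbf E[Y]\le-4\gamma+\Delta+1\le-2$ for large $Q$.

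*Setting (b).* Add three classes with one direction each:

$$v^1=(e_{s_0},0,1,0,0),\qquad v^2=(0,0,0,1,0),\qquad v^3=(0,e_1,0,0,0).$$

Then $Z_0=Lv^1+QLv^2+z^0_1Lv^3$. Let $\mathcal N'$ be the network of this enlarged walk problem. We start the walk at 0, so the capacity is exactly $kC$.

Let $\Xi_1,\Xi_2,\Xi_3$ be the sums of the signs of the new classes, and put $\tilde Z=\sum_i\Xi_iv^i$. Condition on all signs of these three classes. The steps in classes 1 and 2 then form a strategy for the original walk problem, and the endpoint is $\tilde Z$ plus their sum. Hence, in whatever order the classes are used,

$$\mathbf E\big[g(Z_{\rm end})\mid\text{signs of the new classes}\big]\ge U^k(\tilde Z).$$

Using the new classes first attains equality, so the enlarged problem has optimal cost $\mathbf E[U^k(\tilde Z)]$. By Lemma A.1, every event $\mathcal E$ determined by $(\Xi_1,\Xi_2,\Xi_3)$ satisfies

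$$0\le\mathbf E\big[(g(Z_{\rm end})-U^k(\tilde Z))\mathbf 1_{\mathcal E}\big]\le\Delta+1.\tag{C3}$$

Let $\mathcal E$ be the event that $\Xi_1,\Xi_2,\Xi_3$ lie within $Q^{D-10}$ of $L$, $QL$ and $z_1^0L$, respectively. These three intervals lie in $[-2\sqrt k,2\sqrt k]$. The local limit theorem for the binomial distribution gives $\mathbf P(\mathcal E)\ge Q^{-30}/\rho$.

The function $U^k$ inherits the Lipschitz constant of $g$. On $\mathcal E$ we thus have $|U^k(\tilde Z)-U^k(Z_0)|\le\gamma$ for large $Q$. Put

$$Y=\Big(g-\Big|\sum_aW_a\Big|-5\gamma\Big)\mathbf 1_{\mathcal E}.$$

The class 2 signs are independent of $\mathcal E$. By (C1) and (C3), $\mathbf E[Y]\ge4\gamma\mathbf P(\mathcal E)$ if the value is at most $1/2$, and $\mathbf E[Y]\le-3\gamma\mathbf P(\mathcal E)+\Delta+1$ if it is 1. Since $\gamma\mathbf P(\mathcal E)\ge Q^{D-39}/\rho$, both claims follow from (C2) for large $Q$. In both settings $Y$ is an integer of size $O(k)$. ∎

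**C.2. Machines and simulation.** A *game machine* is a Turing machine in which some transitions are chosen by a player who sees the configuration, and others by fair coins (Papadimitriou [16]). Its value on an input is the largest acceptance probability. We use two published results.

**Fact 1** (Goldwasser et al. [9]). *Every language in P has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier uses polynomial time and logarithmic space.*

If the player supplies the prover's messages, this verifier is a game machine. It has value 1 on members of the language and at most $1/2$ on nonmembers.

**Fact 2** (Borodin et al. [5]). *For a probabilistic Turing machine with constructible space bound $s(n)\ge\log n$, one can decide in deterministic space $O(s(n)^2)$ whether it accepts with probability greater than $1/2$.*

A game machine that uses $O(n)$ space can be converted to one with a single tape and three symbols. This costs a constant factor in space and a polynomial in time. The next lemma is Minsky's simulation [15], applied to separate blocks of the tape.

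**Lemma C.1.** *Fix such a one-tape machine and an integer $b\ge1$. There is a counter game with the following property. Suppose that the input $w$ fits in the first $bp$ cells, and that every run stays in those cells and halts within $t$ steps. Then an instance $(z^0,Q)$ with the same value and with $Q=O((t+p)4^p)$ can be computed in time polynomial in $p+\log t$. If $|w|\le p$, only the first coordinate of $z^0$ is nonzero.*

*Proof.* Cut the tape into $b$ blocks of $p$ cells. Store each block as two stacks, one for its part to the left of the head and one for the rest. A stack is a counter whose base-4 digits, taken from $\{1,2,3\}$, are its symbols. With one scratch counter, a push or pop takes $O(4^p)$ moves. An empty stack is a zero counter, so the game can detect the end of a block. The machine's state and the index of the current block are kept in the finite state. Choices become alternative rules, and coins become rules with two targets.

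The vector $z^0$ encodes the first block and any other block that meets the input. The game begins by filling each remaining block with blanks. It does so by moving the first block from one stack to the other and back, in order to count to $p$. All plays have $O((t+p)4^p)$ moves, and the initial counters are below $4^p$. ∎

An instance remains an instance when $Q$ is replaced by a larger even number. We may therefore always assume that $Q$ is large enough for Theorem 4.3.

To simulate arrivals, divide $[0,1]$ into $N$ equal cells, where $N\ge\lambda k$ is a power of two. Independently in each cell, place one uniformly located arrival with probability $\lambda k/N$. The total variation distance from the Poisson process is at most

$$N(\lambda k/N)^2=\lambda^2k^2/N.\tag{C4}$$

Take $k^4\le N<2k^4$, and sample each customer's list to accuracy $k^{-6}$ with $O(\log k)$ coins. A simulated run is then within $O(k^{-2})$ of a true one in total variation. Since $|Y|=O(k)$, the two conclusions of Theorem 4.3 become $\mathbf E[Y]\ge1$ and $\mathbf E[Y]\le-1$ for the simulation. It needs $O(\log k)$ memory beyond that of the policy.

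**C.3. Proof of Theorem 4.1 and Corollary 4.1.** Fix an EXP-complete language $\mathcal L$ that is decidable in time $2^{O(n)}$. Such a language exists by padding. Padding its inputs further, to length $2^n$, gives a language in P. Apply Fact 1, and represent the position in the padding by a binary counter. This gives a game machine for $\mathcal L$ with space $O(n)$ and time $2^{O(n)}$.

Lemma C.1, with $b=1$, gives one counter game and instances with $Q=2^{O(n)}$ in which only the first counter is nonzero. Let $\mathcal N^*$ be the network $\mathcal N'$ of this game. The last sentence of the theorem follows from Lemma A.1, and (ii) clearly implies (iii).

*(iii) implies (i).* We may assume $\varepsilon\le1/2$. Let the policy have a constructible memory bound $M(k)\ge\log k$. On input $w$, compute the instance and $k=Q^{2D}=2^{O(n)}$.

We do not know the policy's table, so we try every string of at most $M(k)$ bits. Stop the program if it exceeds its memory, returns an infeasible offer, or takes more steps in one call than it has configurations. After that, offer nothing. Every table now defines an admissible policy. The correct table is unaffected, because a program that always halts cannot repeat a configuration within a call.

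For each table, simulate one run and accept with probability $1/2-Y/(2Y_{\max})$, where $Y_{\max}=O(k)$ is a power of two bounding $|Y|$. The acceptance probability exceeds $1/2$ exactly when $\mathbf E[Y]<0$. By Fact 2, this can be decided in space $O(M(k)^2)$.

If $w\in\mathcal L$, the correct table gives $\mathbf E[Y]<0$. If $w\notin\mathcal L$, no table does, because the first conclusion of Theorem 4.3 holds for every policy. Thus $\mathcal L$ is decidable in space $O(M(k)^2)+n^{O(1)}$. For a compact policy this is polynomial in $n$, and so PSPACE = EXP.

For Corollary 4.1, apply the same argument to the language in its hypothesis. Memory $O(k^\zeta)$ would give space $O(k^{2\zeta})+n^{O(1)}$. Since $k=2^{O(n)}$ for fixed $\varepsilon$, this is $O(2^{\alpha n})$ for small $\zeta$, a contradiction.

*(i) implies (ii).* Fix any network. Use the arrival process of (C4), with $N$ the least power of two above $\max\{k^3,\lambda k\}$. Every sale consumes capacity, so revenue is always $O(k)$. Changing the arrival process therefore changes the expected revenue of every policy by $O(1)$.

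In the cell process, the position of an arrival within its cell carries no information about the future. A finite DP over cells and remaining capacities is therefore optimal. It can be solved exactly in time $k^{O(1)}$, where the exponent depends on the network.

The map from $k$, the cell and the remaining capacity to the first optimal offer has an input of $O(\log k)$ bits, so each of its output bits defines a language in EXP. Under (i), it is computable in space $(\log k)^{O(1)}$. Applying it at every arrival gives a compact policy with loss $O(1)$. ∎

If EXP = BPP, the same map is computable in randomized time $(\log k)^{O(1)}$ with error probability $k^{-3}$ per call. After unavailable products are removed from the output, this gives a policy of degree 1 with bounded loss, as stated after Theorem 4.2.

**C.4. Proof of Theorem 4.2.** Again assume $\varepsilon\le1/2$. Suppose a policy of degree $d$ meets the loss bound in Theorem 4.3. Average $Y$ over $k^3$ independent simulated runs. By Chebyshev's inequality, the sign of the average distinguishes value 1 from value at most $1/2$, with error probability $O(1/k)$. The total time is $O(k^{d'})$, where $d'$ depends only on $d$. The network affects only the implied constant.

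Let $\mathcal L$ be a language as in H($\alpha$). Let the player write down a witness, and then run the verifier of Fact 1 for the polynomial-time check of that witness. This game machine has value 1 on $\mathcal L$ and at most $1/2$ elsewhere. In one-tape form it uses polynomial time and at most $c_0n$ cells, for some integer $c_0$. By Lemma C.1, whenever $bp\ge c_0n$, the policy would decide $\mathcal L$ in randomized time

$$O(Q^{2Dd'})+n^{O(1)}=n^{O(1)}\,2^{4Dd'p}.\tag{C5}$$

For (a), choose $b>4Dd'c_0/\alpha$ and $p=\lceil c_0n/b\rceil$, and use the network $\mathcal N$ of the resulting game. Then (C5) is $O(2^{\alpha n})$, contrary to H($\alpha$).

For (b), first choose $\alpha>4Dd'$, and then choose $\mathcal L$. Take $p=n$ and $b=c_0$. The input fits in the first block, so the network $\mathcal N'$ applies with capacity exactly $kC$. Again (C5) is $O(2^{\alpha n})$, a contradiction. ∎
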